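# On the Necessity of the $SU(n)$ Relations for Bounded, Stable and Minimal Bilinear QSDEs with One Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to decide when a bilinear quantum stochastic differential equation (QSDE) describes a finite-level quantum system, without prescribing any relations among its variables. The model is assumed to have one field and to be minimal and mean-square stable. It is shown that its steady state is bounded and its output obeys the canonical commutation relations if and only if it has exactly $n^2-1$ variables, for some $n$, and is affinely equivalent to an open $n$-level system in Gell-Mann coordinates. This property can be tested by linear algebra. A second result concerns irreducible $n$-level systems with one field. Their initial state is determined by the mean output under coherent inputs, unless the system is a cascade ending in a nontrivial subsystem with a normal coupling operator.

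## I. Introduction

Physical realizability asks whether a state space model is the Heisenberg evolution of an open quantum system. The known criteria begin by fixing an algebra for the system variables. Canonical commutation relations are imposed for linear systems in [1] and for nonlinear ones in [2]. For bilinear QSDEs, Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [3], [4] impose the product rule of the $n^2-1$ generalized Gell-Mann matrices,
$$\lambda_i\lambda_j=\tfrac2n\delta_{ij}+\sum_k(\mathrm{i}f_{ijk}+d_{ijk})\lambda_k ,$$
and they characterize the models that preserve its commutator and anticommutator parts. Later work on mixed cascades [5], moment dynamics [6] and structural decomposition [7] also starts from given relations.

A model obtained by identification or controller design comes with no multiplication table. For linear systems this difficulty was resolved in [8], [9]: realizability amounts to $(J,J)$-unitarity of the transfer function, which says that the output has the commutation relations of a free field. In the nonlinear case it is recognized that Volterra kernels must obey realizability constraints [10], but I know of no corresponding converse.

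The main result here, Theorem 2, is such a converse for minimal, mean-square stable bilinear models with one field and a bounded steady state. The output commutation relations force the number of variables to be $n^2-1$, and they force both the commutation and the anticommutation relations of $SU(n)$. Thus the models of [3], [4] exhaust this class, up to a change of variables and a constant in the output.

The principal difficulty is to prove that a linear space of observables is closed under products. In quantum model reduction one has to enlarge the observable space to the algebra it generates [11]. Theorem 1 shows that, with one field, a large part of that algebra is already present. This also gives an observability result for irreducible $n$-level systems, Theorem 3, which needs no stability assumption.

Several ideas are borrowed. The elements $j_x$ and $\sigma$ below come from Drinfeld's presentation of the Yangian of $\mathfrak{sl}_2$ [12]. The use of cyclicity resembles that for traces of intertwiners in [13]. The passage from polynomial growth to a trace is the Følner argument, as in [14].

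Section II contains the algebra. Section III introduces the models and their steady states. Section IV proves the realizability and observability theorems and gives examples, and Section V concludes.

## II. The Algebra of the Itô Rule

Let $\mathcal A$ be a complex unital associative algebra. Write $\partial_xa=[x,a]$, $\rho_xa=ax$, $a\circ b=ab+ba$ and $p\wedge q=p\otimes q-q\otimes p$. Products and brackets of subspaces denote linear spans. For $\omega=\sum p_i\otimes q_i$, a linear map $R$ on $\mathcal A$ is an *$\omega$-derivation* if
$$R(ab)=R(a)b+aR(b)+\sum(\partial_{p_i}a)(\partial_{q_i}b).\tag{1}$$
One example is $a\mapsto\sum p_i\,\partial_{q_i}a$, and any two differ by a derivation.

Fix $P,Q\in\mathcal A$ and a $(P\wedge Q)$-derivation $T$. By (1), commutators produce anticommutators:
$$T[a,b]=[Ta,b]+[a,Tb]+\partial_Pa\circ\partial_Qb-\partial_Qa\circ\partial_Pb.\tag{2}$$
A subspace is *invariant* if it is stable under $\partial_P$, $\partial_Q$ and $T$. Let $\mathfrak g$ be the Lie algebra generated by $P$ and $Q$.

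**Theorem 1.** *Let $V$ be a finite-dimensional invariant subspace containing $1,P,Q$, so that $\mathfrak g\subset V$. Let $\mathfrak g'$ be the last term of the derived series of $\mathfrak g$. Then $V$ contains an invariant unital subalgebra that contains $\mathfrak g'$.*

The proof occupies the rest of this section. One may assume that $\mathfrak g'\ne0$ and that $V$ generates $\mathcal A$. Let $\mathcal E$ be the unital algebra of operators generated by $\partial_P,\partial_Q,T$. Its elements preserve $V$.

Choose a copy $\mathfrak s$ of $\mathfrak{sl}_2$ in a Levi factor of $\mathfrak g'$, projecting nontrivially to each simple ideal of that factor. Since $\mathfrak g'$ is perfect, it is generated by $\mathfrak s$ as an ideal. Let $e,h,f$ be the standard basis of $\mathfrak s$. Let $X_a,X^a$ be dual bases for the invariant form with $(e,f)=1$ and $(h,h)=2$. Then $\sum_a[X^a,[X_a,x]]=4x$ on $\mathfrak s$.

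### A. Exchange rules

**Lemma 1.** *The action $R\mapsto[\partial_x,R]$ of $\mathfrak g$ on $\mathcal E$ is locally finite. There are $\mathfrak s$-equivariant linear maps $x\mapsto T_x\in\mathcal E$ and $x\mapsto H_x\in\mathcal A$, defined on $\mathfrak s$, such that*
$$T_x=\partial_{H_x}+\sum_a[x,X_a]\,\partial_{X^a}.\tag{3}$$

*Proof:* Consider the pairs $(R,\omega)$ with $\omega\in\Lambda^2\mathfrak g$ and $R\in\mathcal E$ an $\omega$-derivation. They form a $\mathfrak g$-module containing $(T,P\wedge Q)$. It is finite-dimensional because $\omega$ and $R|_V$ determine $R$. This gives the first claim.

The tensors $\omega$ that occur form a submodule of $\Lambda^2\mathfrak g$. The identity
$$2\,x\wedge[y,y']=y\cdot(x\wedge y')-y'\cdot(x\wedge y)+x\cdot(y\wedge y')$$
and induction on total length show that it contains the wedge of any two iterated brackets of $P,Q$. Hence every $\omega\in\Lambda^2\mathfrak g$ occurs.

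By complete reducibility, one can choose equivariantly an $\omega_x$-derivation $T_x\in\mathcal E$ for $\omega_x=\sum[x,X_a]\otimes X^a\in\Lambda^2\mathfrak s$. Then $\delta_x=T_x-\sum[x,X_a]\partial_{X^a}$ is a derivation, and
$$\delta_x=\tfrac14\sum_a[\partial_{X^a},\delta_{[X_a,x]}]=\partial_{H_x},\qquad H_x=-\tfrac14\sum_a\delta_{[X_a,x]}(X^a).\qquad\blacksquare$$

For a subspace $M\subset\mathcal A$, let $\mathcal R(M)$ and $\mathcal R'(M)$ be the spans of the operators $R\rho_w$ and $\rho_wR$, respectively, with $R\in\mathcal E$ and $w\in M$. Let $M^+$ be the $\mathfrak g$-module generated by $TM$.

**Lemma 2.** *Let $M,M',S$ be $\mathfrak g$-stable subspaces with $M+TM+S\subset M'$. If $\partial_S\subset\mathcal R(M)$, then $\partial_{S^+}\subset\mathcal R(M')$. The same holds for $\mathcal R'$.*

*Proof:* One has $[\partial_x,\rho_w]=\rho_{\partial_xw}$ and
$$[T,\rho_w]=\rho_{Tw}+\rho_{\partial_Qw}\partial_P-\rho_{\partial_Pw}\partial_Q .$$
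Thus $\mathcal R(M)$ and $\mathcal R(M')$ are stable under composition with $\partial_{\mathfrak g}$ on either side, and $[T,\mathcal R(M)]\subset\mathcal R(M')$. For $v\in S$, (2) gives
$$\partial_{Tv}=[T,\partial_v]-(2\rho_{\partial_Pv}+\partial_{\partial_Pv})\partial_Q+(2\rho_{\partial_Qv}+\partial_{\partial_Qv})\partial_P\in\mathcal R(M').$$
Taking commutators with $\partial_{\mathfrak g}$ finishes the proof. The argument for $\mathcal R'$ is identical. ∎

**Lemma 3.** *There are $\mathfrak s$-submodules $N_1,\dots,N_m$ of $V$ with $[\mathfrak s,N_k]=N_k$ and the following properties. If $\mathcal K_k$ is the unital algebra generated by $N_k$, and $\mathcal K_0=\mathbb C$, then $\partial_{N_k}\subset\mathcal R(\mathcal K_{k-1})$. Moreover, $\mathcal K_m$ is invariant and contains $\mathfrak g'$.*

*Proof:* Put $M_1=\mathfrak g'$ and $M_{k+1}=M_k+[\mathfrak g',M_k^+]$. These are $\mathfrak g$-stable subspaces of $V$, so they stabilize at some $M_m$. Since $\mathfrak g'$ is perfect, $M_k=[\mathfrak g',M_k]$. Set $N_k=[\mathfrak s,M_k]$.

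The Lie algebra generated by $N_1$ contains $\mathfrak s$ and is normalized by the $\mathfrak s$-invariants of $\mathfrak g'$. It is therefore an ideal of $\mathfrak g'$, and equals $\mathfrak g'$. The quotient of $M_k$ by the $\mathfrak g'$-module generated by $N_k$ is killed by $\mathfrak s$, hence by $\mathfrak g'$, so it is zero. Consequently $\mathcal K_k$ is also the algebra generated by $M_k$.

Apply (2) with $a\in\mathfrak g'$ and $b\in M_k$. For $k=1$ it gives $T\mathfrak g'\subset\mathcal K_2$. With this, it gives $TM_k\subset\mathcal K_{k+1}$ for every $k$. By (1), $T\mathcal K_k\subset\mathcal K_{k+1}$, so $\mathcal K_m$ is invariant. Finally, $\partial_{M_1}\subset\mathcal E=\mathcal R(\mathbb C)$, and Lemma 2 gives $\partial_{M_k}\subset\mathcal R(\mathcal K_{k-1})$ by induction. ∎

### B. Passage to a Poisson algebra

Let $J=\{j_x:x\in\mathfrak s\}$ be a copy of the adjoint module, and let $\tilde N_k$ be a copy of $N_k$. Let $\mathfrak p$ be the semidirect product of $\mathfrak s$ with the free Lie algebra on $J\oplus\tilde N_1\oplus\dots\oplus\tilde N_m$, and let $\mathcal U$ be its enveloping algebra. The assignments $x\mapsto x$, $j_x\mapsto H_x$ and $\tilde v\mapsto v$ define a homomorphism $\pi:\mathcal U\to\mathcal A$. Its image contains $\mathcal K_m$, so it suffices to prove that $\pi(\mathcal U)\subset V$.

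Define a homomorphism $\Theta:\mathcal U\to\mathcal E\otimes\mathcal U$ by
$$\begin{aligned}
\Theta(x)&=1\otimes x+\partial_x\otimes1,\\
\Theta(j_x)&=1\otimes(j_x-4x)+\sum_a\partial_{X^a}\otimes[X_a,x]+\Big(T_x-\sum_a\partial_{[x,X_a]}\partial_{X^a}\Big)\otimes1,\\
\Theta(\tilde v)&=1\otimes\tilde v+\eta_k(v),\qquad v\in N_k .
\end{aligned}$$
Here $\eta_k(v)$ is a preimage of $\partial_v$ under $R\otimes u\mapsto R\rho_{\pi(u)}$, whose second factors are polynomials in $\tilde N_{k-1}$ (scalars if $k=1$). It exists by Lemma 3, and it can be chosen equivariantly by local finiteness and complete reducibility. Equivariance makes $\Theta$ well defined.

If $\Theta(u)=\sum R_i\otimes u_i$, then
$$\pi(u)\,a=\sum_iR_i\big(a\,\pi(u_i)\big)\qquad\text{for all }a\in\mathcal A.\tag{4}$$
Indeed, (4) is preserved under products, and it is immediate for $x$ and $\tilde v$. For $j_x$ it follows from (3) and the identity $p\,\partial_qa=\partial_q(ap)-a[q,p]+\partial_p\partial_qa$.

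Give $\mathfrak s$ degree $1$, $J$ degree $2$, and $\tilde N_k$ degree $d_k\geq2$. In $\mathfrak p$, the bracket of elements of degrees $r,r'$ is given degree $r+r'-1$. Let $\mathcal U_r$ be spanned by the products of elements of $\mathfrak p$ of total degree at most $r$. Choose $d_1,d_2,\dots$ successively, so large that $\eta_k(N_k)\subset\mathcal E\otimes\mathcal U_{d_k-2}$.

By the Poincaré–Birkhoff–Witt theorem, $\mathcal O=\bigoplus_r\mathcal O_r$, with $\mathcal O_r=\mathcal U_r/\mathcal U_{r-1}$, is the symmetric algebra of $\mathfrak p$. The commutator induces on it a Poisson bracket $\{\cdot,\cdot\}$ of degree $-1$.

**Lemma 4.** *There are derivations $D$ and $\iota_y$ of degree $-1$ of the commutative algebra $\mathcal O$, with $\iota_y$ linear in $y\in\mathfrak s$, such that for $u\in\mathcal U_r$,*
$$\Theta(u)\equiv1\otimes u+1\otimes Du+\sum_a\partial_{X^a}\otimes\iota_{X_a}u\pmod{\mathcal E\otimes\mathcal U_{r-2}}.\tag{5}$$
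*They satisfy $Dx=0$, $Dj_x=-4x$, $\iota_yx=(y,x)$ and $\iota_yj_x=[y,x]$, and they vanish on each $\tilde N_k$. The map $D$ is a derivation of the bracket, and*
$$\iota_y\{u,w\}=\{\iota_yu,w\}+\{u,\iota_yw\}+\sum_{a,b}(y,[X^a,X^b])\,\iota_{X_a}u\;\iota_{X_b}w.\tag{6}$$

*Proof:* The generators have expansions of the form (5), with the stated coefficients. Suppose that $u\in\mathcal U_r$ and $w\in\mathcal U_{r'}$ have such expansions. Multiplying them gives one for $uw$ in degree $r+r'$, with the Leibniz rule.

Now compute $[\Theta(u),\Theta(w)]$ modulo $\mathcal E\otimes\mathcal U_{r+r'-3}$. The terms that survive are $1\otimes[u,w]$, the Leibniz terms, and
$$\sum_{a,b}[\partial_{X^a},\partial_{X^b}]\otimes\iota_{X_a}u\,\iota_{X_b}w .$$
This is an expansion of $[u,w]$ in degree $r+r'-1$, and it yields (6). Hence all elements of $\mathcal U_r$ have expansions. The coefficients are well defined on $\mathcal O_r$ because $1$ and the $\partial_{X^a}$ are linearly independent. ∎

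By *weight* is meant an eigenvalue of $\{h,\cdot\}$. The maps $D$ and $\iota_h$ preserve weights, while $\iota_e$ and $\iota_f$ shift them by $\pm2$. Let $\mathfrak p'\subset\mathfrak p$ be generated by $\mathfrak s$ and $J$, and let $\mathcal O'\subset\mathcal O$ be its symmetric algebra. Put
$$\Gamma_xw=\{j_x,w\}+\sum_a[x,X_a]\{X^a,w\}.$$

Two known facts about affine $\mathfrak{sl}_2$ are needed.

**(F1)** The Lie algebra $\mathbb Cf\oplus z\,\mathfrak s[z]$ is presented by the generators $f$ and $ez$ and the relations $(\operatorname{ad}f)^3(ez)=(\operatorname{ad}ez)^3f=0$. This is the Gabber–Kac theorem [15, Theorem 9.11].

**(F2)** The level-zero vacuum module $\mathbb M=U(\mathfrak s[z,z^{-1}])\otimes_{U(\mathfrak s[z])}\mathbb C$ has length two. This is due to Malikov; see [16, Theorem 2.2], with $p=2$ and $q=r=1$.

Grade $\mathbb M$ by the total power of $z^{-1}$. Then $\sum_d(\dim\mathbb M_d)q^d=\prod_{k\ge1}(1-q^k)^{-3}$, and (F2) says that $\bigoplus_{d\ge1}\mathbb M_d$ is irreducible.

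**Lemma 5.** *One has $D\mathcal O_{r+1}=\mathcal O_r$ for $r\ge1$. Furthermore, there is a graded Poisson ideal $\mathcal I$ of $\mathcal O'$ with $\mathcal I_0=0$, $\iota_y\mathcal I\subset\mathcal I$, $D\mathcal I=\mathcal I$ and*
$$\mathcal O'_d=\mathcal I_d+\sum_{x\in\mathfrak s}\Gamma_x\mathcal O'_{d-1}\qquad(d\ge2).\tag{7}$$

*Proof:* Call a graded subspace $\mathcal X$ *divisible* if $D\mathcal X=\mathcal X$. If $\mathcal X$ is divisible and $\mathcal Y$ is graded and $D$-stable, then $\mathcal X\mathcal Y$ and $\{\mathcal X,\mathcal Y\}$ are divisible. This follows from $(Dp)w=D(pw)-p\,Dw$, and from its bracket version, by induction on the degree of $w$.

The elements $e_k=(\operatorname{ad}j_h)^ke$ satisfy $De_k=-8k\,e_{k-1}$, so their span is divisible. It generates both $\mathfrak p$ and $\mathfrak p'$ as Lie ideals, since the generating modules have no $\mathfrak s$-invariants. Thus $\mathfrak p$, $\mathfrak p'$ and $\mathfrak p\mathcal O$ are divisible. This proves the first claim.

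Put $\kappa=\{j_e,j_h\}$, $\mu=\{j_e,\kappa\}$ and $\nu=e^2j_h-ehj_e$. For $y=e,h,f$, the last term of (6) equals, respectively,
$$\iota_eu\,\iota_hw-\iota_hu\,\iota_ew,\qquad 2(\iota_fu\,\iota_ew-\iota_eu\,\iota_fw),\qquad \iota_hu\,\iota_fw-\iota_fu\,\iota_hw .$$
This gives the following table.

| $u$ | $\iota_eu$ | $\iota_hu$ | $\iota_fu$ | $Du$ |
|---|---|---|---|---|
| $j_e$ | $0$ | $2e$ | $-h$ | $-4e$ |
| $j_h$ | $-2e$ | $0$ | $2f$ | $-4h$ |
| $\kappa$ | $4e^2$ | $4eh-4j_e$ | $2j_h+4ef$ | $16j_e$ |
| $\mu$ | $-8e^3$ | $-8ej_e-8e^2h$ | $8ej_h-4hj_e+8e^2f+4eh^2$ | $0$ |
| $\nu$ | $-2e^3$ | $-2ej_e-2e^2h$ | $2ej_h-hj_e+2e^2f+eh^2$ | $0$ |

So $\sigma=\mu-4\nu\in\mathcal O'_4$ is killed by $D$ and by every $\iota_y$. Let $\mathcal I$ be the Poisson ideal of $\mathcal O'$ that it generates. By Lemma 4, $\mathcal I$ is stable under $D$ and $\iota_y$. Since $\sigma=\frac14\{h,\sigma\}$, one has $\mathcal I=\mathfrak p'\mathcal I+\{\mathfrak p',\mathcal I\}$, which is divisible.

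The linear parts of the elements of $\mathcal I$ form a Lie ideal of $\mathfrak p'$ containing $\mu=(\operatorname{ad}j_e)^3f$. Also $(\operatorname{ad}f)^3j_e=0$, and $f,j_e$ generate all components of $\mathfrak p'$ of degree at least two. By (F1), the commutative algebra $\mathcal O'/\mathcal I$ needs at most three generators in each positive degree. Therefore
$$\dim\mathcal O'_d/\mathcal I_d\le\dim\mathbb M_d.\tag{8}$$

Next, (6) gives
$$[\iota_y,\Gamma_x]=2\{[y,x],\cdot\},\qquad[\{y,\cdot\},\Gamma_x]=\Gamma_{[y,x]},\qquad\Gamma_x1=0.$$
Together with $\iota_yx=(y,x)$, these rules determine all the scalars
$$\iota_{y_1}\cdots\iota_{y_d}\,\Gamma_{x_1}\cdots\Gamma_{x_{d-1}}x_d.\tag{9}$$
The operators $yz^{-1}$, $y$ and $2xz$ obey the same rules on the graded dual $\mathbb M^*$, with $\mathbb M_0^*=\mathbb C$ and $\mathbb M^*_1=\mathfrak s$.

By (F2), no nonzero vector of $\mathbb M_d$ with $d\ge2$ is killed by $\mathfrak sz$, because it would generate a submodule lying in degrees at least $d$. Hence the words $(x_1z)\cdots(x_{d-1}z)x_d$ span $\mathbb M_d^*$. Products of $d$ elements of $\mathfrak sz^{-1}$ separate the points of $\mathbb M^*_d$. So the matrix (9), with rows indexed by the $y$'s and columns by the $x$'s, has rank $\dim\mathbb M_d$.

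The functionals $\iota_{y_1}\cdots\iota_{y_d}$ vanish on $\mathcal I_d$. By (8), the words $\Gamma_{x_1}\cdots\Gamma_{x_{d-1}}x_d$ therefore span $\mathcal O'_d/\mathcal I_d$. ∎

### C. Proof of Theorem 1

Suppose that $\pi(\mathcal U_d)\not\subset V$, with $d$ minimal. Then $d\ge2$, and $\pi$ induces a nonzero map $\chi:\mathcal O_d\to\mathcal A/V$. Apply (4) and (5) to $u\in\mathcal U_r$ and $a=\pi(w)$, where $w\in\mathcal U_{d+1-r}$. The remainder in (5) contributes an element of $\mathcal E\pi(\mathcal U_{d-1})\subset V$. Hence
$$\chi(\{u,w\})=\chi(w\,Du)+\sum_a\partial_{X^a}\chi(w\,\iota_{X_a}u),\qquad u\in\mathcal O_r,\ w\in\mathcal O_{d+1-r}.\tag{10}$$
Taking $u=x$ shows that $\chi$ is $\mathfrak s$-equivariant. Taking $u=j_x$ then gives $\chi(\Gamma_xw)=0$, since the two terms $\pm4\chi(xw)$ cancel.

*Claim.* Let $\mathcal X$ be either $\mathcal I$ or $\mathcal O$. If $\chi(h^d\mathcal X_0)=0$, then $\chi(\mathcal X_d)=0$.

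One proves $\chi(h^{d-r}\mathcal X_r)=0$ by induction on $r\le d$. Let $u\in\mathcal X_r$ have weight $\lambda$, with $r\ge1$.

If $\lambda\ne0$, use (10) with $w=h^{d-r+1}$. The right side vanishes by induction, and the left side is $-\lambda(d-r+1)\chi(h^{d-r}u)$.

If $\lambda=0$, Lemma 5 gives $u=Du'$ with $u'\in\mathcal X_{r+1}$ of weight zero. Equation (10), applied to $u'$ and $h^{d-r}$, reads
$$0=\chi(h^{d-r}u)+\partial_f\chi(h^{d-r}\iota_eu')+\partial_e\chi(h^{d-r}\iota_fu')+\tfrac12\partial_h\chi(h^{d-r}\iota_hu').$$
The second and third terms vanish by the case $\lambda\neq0$. The last vanishes by equivariance, since $h^{d-r}\iota_hu'$ has weight zero. This proves the claim.

The claim for $\mathcal I$ gives $\chi(\mathcal I_d)=0$. By (7), $\chi$ vanishes on $\mathcal O'_d$, so $\chi(h^d)=0$. The claim for $\mathcal O$ now gives $\chi=0$, a contradiction. ∎

## III. Physical Realizability of Bilinear QSDEs

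The quantum stochastic calculus used here is that of [17], [18]. Let $\Omega$ be the vacuum of the Boson Fock space over $L^2(\mathbb R)$. Let $\mathcal D$ be the span of the exponential vectors $\psi(\alpha)$, with $\alpha$ a compactly supported step function. Products of two unbounded operators are understood as forms on $\mathcal D$. The quadratures of the field satisfy
$$dW_k\,dW_l=F_{kl}\,dt,\qquad F=\begin{pmatrix}1&\mathrm i\\-\mathrm i&1\end{pmatrix}.$$
Consider a model with $s\ge1$ variables and real coefficients,
$$dx=(A_0+Ax)\,dt+\sum_{k=1}^2(b_k+B_kx)\,dW_k,\qquad dY=(C_0+Cx)\,dt+dW.\tag{11}$$
The one-field models of [3], [4] have $b_k=0$ and $C_0=0$. Linear models have $B_k=0$.

Let $V$ be the space of complex affine functions of $x$, of dimension $s+1$. Then (11) takes the form
$$dv=\mathcal Lv\,dt+\theta_1v\,dW_1+\theta_2v\,dW_2,\qquad dY_1=2P\,dt+dW_1,\qquad dY_2=2Q\,dt+dW_2,$$
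where $P,Q\in V$ and the linear maps $\mathcal L,\theta_1,\theta_2$ kill $1$. From now on, *invariant* means stable under these three maps.

**Definition 1.** The model is *physically realizable* if there are bounded self-adjoint operators $x_1,\dots,x_s,H$ on some nonzero Hilbert space such that, with $L=P+\mathrm iQ$ and for all $v\in V$,
$$\theta_1v=-\mathrm i[Q,v],\qquad\theta_2v=\mathrm i[P,v],\tag{12}$$
$$\mathcal Lv=\mathrm i[H,v]+\tfrac12\big(L^*[v,L]+[L^*,v]L\big).\tag{13}$$
It is an *$SU(n)$ model* if $x$ can be taken to be the vector of the $n^2-1$ generalized Gell-Mann matrices.

The latter is the notion of [3], [4], except that $L$ may have a scalar part.

**Definition 2.** The model is *observable* if no proper invariant subspace of $V$ contains $1,P,Q$. It is *reachable* if every nonzero invariant subspace contains $1$, and *minimal* if it is both. It is *mean-square stable* if
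$$\mathbf A=A\otimes I+I\otimes A+\sum_{k,l}F_{kl}\,B_k\otimes B_l$$
is Hurwitz.

Assume mean-square stability. Let $\Phi(t,r)$ be the fundamental solution of the homogeneous part of (11). Its entries act on the Fock space over $[r,t]$. Their vacuum means and second moments are given by $e^{(t-r)A}$ and $e^{(t-r)\mathbf A}$. Hence $A$ is Hurwitz, and $\Phi(t,r)\xi\to0$ exponentially as $r\to-\infty$, for $\xi\in\mathcal D$.

The solutions $x^r$ with $x^r(r)=0$ have uniformly bounded vacuum second moments. For $r'<r$ they satisfy $x^{r'}(t)-x^r(t)=\Phi(t,r)x^{r'}(r)$. They therefore converge on $\mathcal D$ to the *steady state* $x(t)$, an adapted solution of (11) consisting of the time translates of $x(0)$.

**Definition 3.** The steady state is *bounded* if each $x_i(0)$ extends to a bounded operator. The output is *canonical* if, in the steady state, the increments of $Y$ have the same commutators as those of $W$.

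Let $\varphi(v)=\langle\Omega,v(0)\Omega\rangle$, so that $\varphi\mathcal L=0$ and $e^{t\mathcal L}v\to\varphi(v)1$. The first fundamental formula of quantum stochastic calculus gives
$$\langle\psi(\alpha),v(t)\psi(\beta)\rangle=\langle\psi(\alpha),\psi(\beta)\rangle\,\varphi\big(e^{\tau_1G_1}\cdots e^{\tau_pG_p}v\big).\tag{14}$$
Here the $G_i$ are the successive values of $\mathcal L+(\bar\alpha+\beta)\theta_1+\mathrm i(\bar\alpha-\beta)\theta_2$ up to time $t$, and the $\tau_i$ are their durations.

In particular, an invariant subspace of $\ker\varphi$ vanishes in the steady state. As in classical realization theory [19], a stable model can thus be made minimal without changing its steady-state output. One restricts to the invariant subspace generated by $1,P,Q$ and divides by its largest invariant subspace in $\ker\varphi$.

Products of two variables are governed by the following operators on $V\otimes V$:
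$$\hat\theta_k=\theta_k\otimes1+1\otimes\theta_k,\qquad\hat{\mathcal L}=\mathcal L\otimes1+1\otimes\mathcal L+\sum_{k,l}F_{kl}\,\theta_k\otimes\theta_l .$$
By stability there is a unique functional $\hat\varphi$ with $\hat\varphi\hat{\mathcal L}=0$ and $\hat\varphi(1\otimes1)=1$. Let $\mathcal N$ be the largest subspace of $\ker\hat\varphi$ that is stable under $\hat{\mathcal L},\hat\theta_1,\hat\theta_2$. The analogue of (14) shows that
$$\sum v_i\otimes w_i\in\mathcal N\quad\Longrightarrow\quad\sum v_i(0)w_i(0)=0.\tag{15}$$
Finding $\mathcal N$ requires one linear system and one Krylov space in dimension $(s+1)^2$. The number of arithmetic operations is therefore polynomial in $s$.

## IV. Preservation of the Output Commutation Relations

Two lemmas connect the steady state with the setting of Section II.

**Lemma 6.** *Let (11) be minimal and mean-square stable, with a bounded steady state. Let $\mathcal A$ be the unital algebra generated by the $x_i(0)$.*

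*(a) $V$ embeds in $\mathcal A$. The $\theta_k$ extend to $*$-derivations of $\mathcal A$, and $\mathcal L$ extends to a $*$-preserving map with*
$$\mathcal L(ab)=\mathcal L(a)b+a\mathcal L(b)+\sum_{k,l}F_{kl}\,\theta_k(a)\theta_l(b).\tag{16}$$

*(b) Every nonzero invariant subspace of $\mathcal A$ contains $1$.*

*(c) If the output is canonical, then (12) holds on $\mathcal A$.*

*Proof:* (a) By the Itô formula, the time translates of a polynomial $a$ in $x(0)$ have a stochastic differential with coefficients in $\mathcal A$. These coefficients depend only on the operator $a$, by uniqueness of integrands [18, Proposition 27.3]. They define the extensions, and (16) is the Itô rule. For the same reason the kernel of $V\to\mathcal A$ is invariant. It does not contain $1$, so it is zero.

(b) Extend $\varphi$ to $\mathcal A$ as the vacuum state. Let $U$ be a unitary on the Fock space over $(-\infty,0]$, and let $U_t$ be its translate to $(-\infty,-t]$. Then
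$$U_t^*x(0)U_t-x(0)=\Phi(0,-t)\big(U_t^*x(-t)U_t-x(-t)\big).$$
The two factors on the right act on different tensor components, and the second is uniformly bounded. So the difference tends to zero on $\mathcal D$. By boundedness, $U_t^*aU_t\to a$ strongly for all $a\in\mathcal A$. Consequently
$$\langle U\Omega,(e^{t\mathcal L}a)U\Omega\rangle=\langle\Omega,U_t^*aU_t\Omega\rangle\to\varphi(a).$$
Each $a$ lies in a finite-dimensional invariant space $V^N$, and these vector states separate its points. Hence $e^{t\mathcal L}a\to\varphi(a)1$. An invariant subspace not containing $1$ therefore lies in $\ker\varphi$. It is zero by (14), which holds on each $V^N$.

(c) Put $Z=Y_k(0)-Y_k(-\varepsilon)$. For $\alpha,\beta$ supported in $(-\infty,0]$, define a functional on $V$ by
$$\ell(v)=\langle\psi(\alpha),[Z,v(0)]\psi(\beta)\rangle .$$
The operator $Z$ commutes with the later increments of both $Y$ and $W$, and hence with $P(t)$ and $Q(t)$ for $t>0$. Extend $\alpha,\beta$ to positive times by arbitrary step functions. As in (14), $\ell$ then vanishes on all the elements $e^{\tau_1G_1}\cdots e^{\tau_pG_p}P$ and $e^{\tau_1G_1}\cdots e^{\tau_pG_p}Q$. Differentiating in the $\tau_i$ and varying the step values gives $\ell=0$, by observability. Thus $[Z,v(0)]=0$.

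The Itô formula gives, weakly on $\mathcal D$,
$$[W_k(0)-W_k(-\varepsilon),v(0)]=\varepsilon\sum_l(F_{kl}-F_{lk})\,\theta_lv+o(\varepsilon).$$
Dividing $[Z,v(0)]=0$ by $\varepsilon$ and letting $\varepsilon\to0$ yields
$$2[P,v]+2\mathrm i\,\theta_2v=0,\qquad 2[Q,v]-2\mathrm i\,\theta_1v=0 .$$
This is (12) on $V$, and hence on $\mathcal A$. ∎

When (12) and (16) hold, the map
$$T=\mathrm i\big(\mathcal L-\tfrac12\theta_1^2-\tfrac12\theta_2^2\big)$$
is a $(P\wedge Q)$-derivation, and the two meanings of "invariant" agree.

**Lemma 7.** *Let $\mathcal A$ be a unital $*$-algebra of bounded operators containing self-adjoint $P,Q$. Let $\theta_1,\theta_2,\mathcal L$ be $*$-preserving maps on $\mathcal A$ satisfying (12) and (16). Assume that $1,P,Q$ lie in a finite-dimensional invariant subspace $V$, and that $0$ and $1$ are the only projections killed by all three maps.*

*Then $\mathcal A=\mathcal K\otimes\mathcal B$, where $\mathcal K\subset V$ is an invariant full matrix algebra and $\mathcal B$ is its commutant in $\mathcal A$. Moreover, $P=P_1+P_2$ and $Q=Q_1+Q_2$, with self-adjoint $P_1,Q_1\in\mathcal K$ and commuting self-adjoint $P_2,Q_2\in\mathcal B$. Finally,*
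$$T=P\partial_Q-Q\partial_P+\partial_{K+P_1Q_2-Q_1P_2}+\delta,\tag{17}$$
*where $K\in\mathcal K$ and $\delta$ is a derivation that kills $\mathcal K$ and preserves $\mathcal B$.*

*Proof:* The adjoint group of the real Lie algebra generated by $\mathrm iP,\mathrm iQ$ preserves the operator norm. So $\mathfrak g$ is reductive, and $[P,Q]\in\mathfrak g'$. Let $\mathcal K$ be the smallest invariant unital subalgebra containing $[P,Q]$. It is closed under adjoints, and $\mathcal K\subset V$ by Theorem 1.

Let $p$ be a central projection of $\mathcal K$. From $p=p^2$ one gets $\theta_kp=2p\,\theta_kp$, so $\theta_kp=0$. Then $\mathcal Lp=2p\,\mathcal Lp$, so $\mathcal Lp=0$. Thus $p$ is $0$ or $1$, and $\mathcal K$ is a full matrix algebra. This gives $\mathcal A=\mathcal K\otimes\mathcal B$.

The restrictions of $\partial_P$ and $\partial_Q$ to $\mathcal K$ are inner, which gives the decompositions of $P$ and $Q$. The element $[P_2,Q_2]=[P,Q]-[P_1,Q_1]$ lies in $\mathcal K\cap\mathcal B=\mathbb C$. A commutator of bounded operators cannot be a nonzero scalar, so it vanishes.

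The derivation $T-P\partial_Q+Q\partial_P-\partial_{P_1Q_2-Q_1P_2}$ agrees on $\mathcal K$ with $T-P_1\partial_Q+Q_1\partial_P$. It therefore preserves $\mathcal K$ and acts there as some $\partial_K$. The remainder $\delta$ kills $\mathcal K$, so it preserves the commutant. ∎

**Theorem 2.** *Let the one-field model (11) be minimal and mean-square stable. The following are equivalent.*

*i. The steady state is bounded and the output is canonical.*

*ii. The model is physically realizable by bounded operators on some Hilbert space.*

*iii. $s=n^2-1$ for some $n$, and an invertible affine change of variables turns (11) into an $SU(n)$ model.*

*iv. $\dim\mathcal N=s(s+1)$, and for every $v\in V$ the space $\mathcal N$ contains*
$$\theta_1v\otimes1+\mathrm i(Q\otimes v-v\otimes Q)\quad\text{and}\quad\theta_2v\otimes1-\mathrm i(P\otimes v-v\otimes P).$$

*In that case the product on $V$ is determined by $v\otimes w-(vw)\otimes1\in\mathcal N$. The $n$-level pair $(L,H)$ is unique up to unitary equivalence and an additive constant in $H$.*

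*Proof:* *i* ⇒ *iii.* Lemma 6 applies, and its part (b) gives the hypothesis on projections in Lemma 7. So $\mathcal A=\mathcal K\otimes\mathcal B$ with $\mathcal K\subset V$. The task is to show that $\mathcal B=\mathbb C$.

*Step 1: $\mathcal A$ has polynomial growth.* Put $V_0=\mathbb C$, $V_1=\mathbb C+\mathfrak g$ and $V_{k+1}=V_k+V_k^+$ for $k\geq1$. These spaces exhaust $V$ by observability. Lemma 2 gives $\partial_{V_k}\subset\mathcal R'(V_{k-1})$ by induction, and hence
$$[V_k,V]\subset V\,V_{k-1}.$$
Choose a basis of $V$ adapted to this flag, and assign the cost $1-3^{-k}$ to a basis element that first appears in $V_k$. Two letters of levels $1\le k\le l$ cost at least $2-2\cdot3^{-k}$ together. Their commutator is a combination of two-letter words of cost less than $2-3\cdot3^{-k}$. By induction on the cost, ordered words span $V^N$. Therefore $\dim V^N\le\binom{N+s}{s}$.

*Step 2: $1\notin[\mathcal A,\mathcal A]$.* Let $\Pi_N$ be the orthogonal projection onto $V^N\Omega$, and let $r_N$ be its rank. By Step 1, $r_{N+1}/r_N\to1$ along a subsequence. For self-adjoint $v\in V$, the operator $[\Pi_N,v]$ has rank at most $2(r_{N+1}-r_N)$. Along the subsequence,
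$$\operatorname{Tr}(\Pi_N[v,a])=\operatorname{Tr}([\Pi_N,v]a)=o(r_N)\qquad(a\in\mathcal A).$$
Since $[\mathcal A,\mathcal A]=[V,\mathcal A]$ and $\operatorname{Tr}\Pi_N=r_N$, the assertion follows.

*Step 3: $\mathcal B=\mathbb C$.* For $b\in\mathcal B$, equation (17) and $[P_2,Q_2]=0$ give
$$Tb=\delta b+2P_1[Q_2,b]-2Q_1[P_2,b]+[Q_2,P_2b]-[P_2,Q_2b].$$
Together with (1), this shows that $\mathcal K\otimes[\mathcal B,\mathcal B]$ is invariant. It lies in $[\mathcal A,\mathcal A]$, so it does not contain $1$. By Lemma 6(b) it is zero.

Hence $\mathcal B$ is commutative, the $\theta_k$ vanish on it, and $\mathcal L$ preserves it. Then $\mathcal B\cap\ker\varphi$ is invariant and does not contain $1$, so $\mathcal B=\mathbb C$.

It follows that $V=\mathcal A=\mathcal K\cong M_n(\mathbb C)$, and $s=n^2-1$. By (12) and (16), $\mathcal L$ minus the dissipative term of (13) is a $*$-derivation of $M_n(\mathbb C)$. It thus equals $\mathrm i[H,\cdot]$ for a Hermitian $H$. Finally, $1,x_1,\dots,x_s$ and $1,\lambda_1,\dots,\lambda_s$ are both real bases of the Hermitian matrices, which gives the change of variables.

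*iii* ⇒ *ii* is immediate.

*ii* ⇒ *i.* Start the unitary evolution of $(L,H)$ at time $r$. The evolved variables solve (11) and have constant norms, and the output after time $r$ is canonical. This solution differs from $x^r(t)$ by $\Phi(t,r)x$. As $r\to-\infty$, it converges to the steady state on vectors $\eta\otimes\xi$ with $\xi\in\mathcal D$, locally uniformly in $t$. The norm bounds and the output commutators pass to the limit.

*iii* ⇒ *iv.* The multiplication map $\mathsf m:V\otimes V\to V$ intertwines $\hat{\mathcal L},\hat\theta_k$ with $\mathcal L,\theta_k$. So $\hat\varphi=\varphi\,\mathsf m$ and $\ker\mathsf m\subset\mathcal N$. The subspace $\mathsf m(\mathcal N)$ is invariant and lies in $\ker\varphi$, so it is zero. Thus $\mathcal N=\ker\mathsf m$, which gives *iv* and the formula for the product. Two sets of Gell-Mann coordinates consequently differ by a $*$-automorphism of $M_n(\mathbb C)$, which proves uniqueness.

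*iv* ⇒ *iii.* Reachability gives $\mathcal N\cap(V\otimes1)=0$, so $V\otimes V=\mathcal N\oplus(V\otimes1)$. By (15), $\sum x_i(0)^2=u(0)$ as forms, for some $u\in V$. Hence, for a constant $c$,
$$\sum_i\|x_i(0)\xi\|^2\le c\,\|\xi\|\Big(\|\xi\|+\sum_i\|x_i(0)\xi\|\Big)\qquad(\xi\in\mathcal D),$$
and the steady state is bounded. The remaining conditions in *iv* give (12). The proof of *i* ⇒ *iii* used the canonical output only to obtain (12), so it applies. ∎

The next result requires no stability. The decomposition in it is the series product of [20], with the first subsystem feeding the second.

**Theorem 3.** *Let $(L,H)$ be an $n$-level system with one field, and suppose that $L,L^*,H$ generate $M_n(\mathbb C)$. Then there is a factorization $\mathbb C^n=\mathbb C^{n_1}\otimes\mathbb C^{n_2}$ in which*
$$L=L_1+L_2,\qquad H=H_1+H_2+\operatorname{Im}(L_2^*L_1),$$
*where $L_k,H_k$ act on the $k$-th factor and $L_2$ is normal, and in which the mean outputs under coherent inputs determine the initial reduced state of the first factor.*

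*In particular, these mean outputs determine the whole initial state if the system has no such decomposition with $n_2>1$. This is so whenever $n$ is prime and $L$ is not normal.*

*Proof:* Define $\theta_k$ and $\mathcal L$ on $M_n(\mathbb C)$ by (12) and (13). Let $V$ be the invariant subspace generated by $1,P,Q$. A projection killed by the three maps commutes with $P,Q,H$, so it is trivial. Hence Lemma 7 applies. Put $L_k=P_k+\mathrm iQ_k$.

Expanding (13) gives
$$T=P\partial_Q-Q\partial_P-\partial_{H+[P,Q]/2}.$$
Comparison with (17) shows that $H+P_1Q_2-Q_1P_2\in\mathcal K+\mathcal B$. Since $\operatorname{Im}(L_2^*L_1)=Q_1P_2-P_1Q_2$, this is the stated form of $H$.

For an initial state $\varrho$ and a coherent step input, the mean output determines $\operatorname{Tr}(\varrho\,e^{\tau_1G_1}\cdots e^{\tau_pG_p}v)$ for $v=P,Q$. The coefficients of $\theta_1,\theta_2$ in the $G_i$ are arbitrary real numbers. Differentiation therefore determines $\operatorname{Tr}(\varrho v)$ for all $v\in V$, and $V\supset\mathcal K$. ∎

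**Example 1 (every $n\ge2$ occurs in Theorem 2).** Take $H=0$, and let $L$ be the lowering operator of spin $(n-1)/2$. On the matrix units, $\mathcal L$ is triangular with diagonal entries $-(\gamma_a+\gamma_b)/2$, where the $\gamma_a$ are the eigenvalues of $L^*L$. Exactly one entry is zero, so $A$ is Hurwitz. The cross term of $\hat{\mathcal L}$ is $-\partial_{L^*}\otimes\partial_L$. It raises the weight of the first factor, whereas $\mathcal L$ preserves weights, so $\mathbf A$ is Hurwitz too.

The model is observable by Theorem 1. An invariant subspace of $\ker\varphi$ has zero mean in every spin coherent state and hence vanishes, so the model is reachable.

**Example 2 (the role of the hypotheses).** A damped cavity is minimal and stable and has a canonical output, but $s=2$. Its steady state is unbounded. Two independent copies of Example 1 with $n=2$, each with its own field, satisfy the two-field versions of all the hypotheses and have $s=6$. The restriction to one field, which entered in Lemma 1, is therefore essential.

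Finally, if $L=L^*$, the equations close on any compact matrix Lie algebra containing $\mathrm iL$ and $\mathrm iH$, for instance $\mathfrak{so}(5)$ with $s=10$. There $\Phi$ is a random rotation, and the model is not mean-square stable.

## V. Conclusions

For minimal, mean-square stable bilinear QSDEs with one field and a bounded steady state, the commutation and anticommutation relations of $SU(n)$ follow from the commutation relations of the output. In particular, no such model with a canonical output exists unless $s+1$ is a perfect square. Realizability can be decided, and the multiplication table recovered, in a number of arithmetic operations polynomial in $s$. The same closure theorem shows that an irreducible $n$-level system with one field is observable from its mean output under coherent inputs, unless it ends in a nontrivial stage with normal coupling. Models with several fields, or with an unbounded steady state, are not classified here.
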